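# A Short Convergence Proof for Sampled Gromov Wasserstein

Claude

*Autonomous unpublished manuscript*

**Abstract**
Sampled Gromov Wasserstein (SaGroW) minimizes the Gromov Wasserstein objective, for any bounded loss, by solving entropic transport problems with randomly sampled costs. Kerdoncuff, Emonet and Sebban (2021) bounded its expected stationarity gap through a Euclidean analysis, which needs a smoothness constant, a diameter and a norm bound on the gradient noise. In this paper, we prove their theorem without any of these. The proof rests on five displayed formulas, and its only tools are Jensen's inequality and the variance of a scalar mean. It also gives more: the marginals may be arbitrary, and the optimization term no longer depends on the number $N$ of points. Changing one line lowers the sampling term from order $\sqrt{N/M}$ to order $\sqrt{\log(N)/M}$, where $M$ is the number of samples per iteration.

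**Keywords** Optimal transport · Gromov Wasserstein · Stochastic Frank-Wolfe · Convergence guarantees

## 1 Introduction

The Gromov Wasserstein (GW) distance (Mémoli, 2011) compares distributions on different spaces by matching their pairwise distances. Computing it is a non-convex quadratic problem over transport plans. The usual solver (Peyré et al., 2016) repeatedly linearizes the objective and calls the Sinkhorn algorithm (Cuturi, 2013). With $N$ points and a general loss, each linearization takes $N^4$ loss evaluations.

The SaGroW algorithm of Kerdoncuff et al. (2021) replaces the linearization by an average of $M$ sampled matrices. Their main theorem bounds the expected stationarity gap by three terms, which account for the finite number of iterations, the sampling and the entropy. Its proof adapts the analysis of Reddi et al. (2016) for general smooth functions, and measures every error in the Frobenius norm.

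In this paper, we show that no norm is needed once transport plans are treated as probability distributions. The objective is an average of numbers in a bounded interval, which controls the second-order term of an update. The sampling error is an average of scalar errors, with weights bounded by a fixed marginal, so one use of Jensen's inequality controls it. We obtain the original theorem with its own step size and constants, as a special case of a sharper bound.

Section 2 fixes the notation and recalls the algorithm. Section 3 states the original guarantee and discusses earlier analyses. Section 4 gives the complete proof, followed by the concave case and a logarithmic variant.

## 2 Background on GW and SaGroW

**Transport plans** Let $a\in\mathbb R_+^I$ and $b\in\mathbb R_+^N$ be probability vectors. We write $\Pi_{ab}$ for the set of nonnegative $I\times N$ matrices with row sums $a$ and column sums $b$. We set $\langle A,A'\rangle=\sum_{ik}A_{ik}A'_{ik}$ and $\mathcal H(T)=\sum_{ik}T_{ik}\log T_{ik}$, with $0\log0=0$. The two distributions can be exchanged, so $N$ may be taken to be the smaller of the two sizes.

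**The GW objective** Two cost matrices $C^{\mathcal X},C^{\mathcal Y}$ and a loss $\mathcal L$ define the tensor $L_{ijkl}=\mathcal L(C^{\mathcal X}_{ij},C^{\mathcal Y}_{kl})$. As in the original analysis, the loss is bounded and the cost matrices are symmetric. We only use that, for some $B>0$,

$$0\le L_{ijkl}\le B\qquad\text{and}\qquad L_{ijkl}=L_{jilk}.\tag{1}$$

The bilinear form $\mathcal E(A,A')=\sum_{ijkl}L_{ijkl}A_{ik}A'_{jl}$ is then symmetric, and it takes values in $[0,B]$ on pairs of plans. Write $\mathcal E(A)=\mathcal E(A,A)$, and let $T^*$ minimize $\mathcal E$ over $\Pi_{ab}$. Stationarity is measured by the gap

$$G(T)=\mathcal E(T)-\min_{U\in\Pi_{ab}}\mathcal E(U,T)\ \ge 0,\tag{2}$$

which vanishes exactly at the stationary plans.

**Sampled Gromov Wasserstein** The parameters are integers $S,M\ge1$, a regularization $\epsilon\ge0$ and a step size $\alpha\in[0,1]$. The algorithm starts from a fixed $T_0\in\Pi_{ab}$, for instance $ab^{\mathsf T}$, and repeats the following for $s=0,\dots,S-1$.

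1. Draw $M$ independent pairs $(j_m,l_m)$ from the distribution $T_s$.
2. Form the matrix $\widehat\Lambda_{ik}=\frac1M\sum_{m=1}^M L_{i\,j_m\,k\,l_m}$.
3. Let $T'_s$ minimize $\langle\widehat\Lambda,\cdot\rangle+\epsilon\mathcal H(\cdot)$ over $\Pi_{ab}$.
4. Set $T_{s+1}=(1-\alpha)T_s+\alpha T'_s$.

As in the original analysis, step 3 is solved exactly. Ties are broken by any fixed rule. We write $\Delta=\mathcal E(T_0)-\mathcal E(T^*)\in[0,B]$, and $\overline T$ for the iterate whose index is drawn uniformly from $\{0,\dots,S-1\}$, independently of the run.

## 3 Approaches to prove convergence

**The original analysis** Theorem 1 of Kerdoncuff et al. (2021) states that, under (1) and for uniform weights on $N$ points,

$$\mathbb E\,G(\overline T)\le\sqrt{\frac{2B\Delta N}{S}}+B\sqrt{\frac{2N}{M}}+\epsilon\log N.\tag{3}$$

The step size is fixed inside their proof (their Eq. (74)) as $\alpha_0=\sqrt{\Delta/(2BNS)}$. The argument follows the stochastic Frank-Wolfe analysis of Reddi et al. (2016), with an additional lemma on the entropic bias. It is the only earlier proof of (3) that we know of.

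**General Frank-Wolfe analyses** Lacoste-Julien (2016) treats non-convex objectives with exact gradients, using the affine-invariant curvature constant (see Jaggi, 2013). Hu (2026) allows gradient errors that satisfy a deterministic uniform bound. Both results concern adaptive step sizes, and neither estimates the errors caused by sampling and entropy.

**Other GW solvers** Li et al. (2022) bound the gap (2) for a sparsified solver, with a remainder in the Frobenius norm. Marks et al. (2026) study the averaged update of step 4 without sampling. Their rate already involves the largest entry of the tensor in place of a Euclidean smoothness constant. It concerns the regularized objective and a different stationarity criterion.

**Ideas used below** Summing a one-step inequality is the standard scheme, used by Lacoste-Julien (2016), by Reddi et al. (2016) and in the original proof. The exact expansion of the objective along a step is familiar from line search for GW (Vayer et al., 2019). It is also the classical way to study fictitious play in games with identical interests (Monderer & Shapley, 1996), of which Lambert et al. (2005) give a sampled version. Bounding the entropic bias by the range of $\mathcal H$ is the idea of Lemma 1 of Kerdoncuff et al. (2021), and we prove the form that we need. Our treatment of the noise adapts the textbook proof of maximal inequalities (Boucheron et al., 2013, Sect. 2.5). Our contribution is to combine these ideas so that the Euclidean estimates disappear.

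## 4 A direct analysis of SaGroW

### 4.1 Convergence analysis

**Theorem 1** *Assume (1). For any marginals $a,b$ and any $\alpha\in(0,1]$,*

$$\mathbb E\,G(\overline T)\le\frac{\Delta}{2\alpha S}+\alpha B+\frac B2\sqrt{\frac NM}+\epsilon\log N.\tag{4}$$

**Proof** Fix $s$, write $T=T_s$ and $V=T'_s$, and let $\mathbb E_s$ be the expectation over the samples of iteration $s$, given the earlier ones. Set $\Lambda=\mathbb E_s\widehat\Lambda$ and $Z=\Lambda-\widehat\Lambda$. Since $\Lambda_{ik}=\sum_{jl}L_{ijkl}T_{jl}$, we have $\langle\Lambda,A\rangle=\mathcal E(A,T)$ for every $A$. In particular $\mathcal E(V,T)=\langle\widehat\Lambda,V\rangle+\langle Z,V\rangle$, and we bound these two terms in turn.

*The sampled cost.* For any plan $A$, the convexity of $x\log x$ in each row and the bound $A_{ik}\le a_i$ give, respectively,

$$\sum_i a_i\log\frac{a_i}N\ \le\ \mathcal H(A)\ \le\ \sum_i a_i\log a_i.\tag{5}$$

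So $\mathcal H$ varies by at most $\log N$ on $\Pi_{ab}$. Let $U$ attain the minimum in (2); it depends on $T$ only. Comparing $V$ with $U$ in step 3 yields

$$\mathbb E_s\langle\widehat\Lambda,V\rangle\le\mathbb E_s\langle\widehat\Lambda,U\rangle+\epsilon\log N=\mathcal E(T)-G(T)+\epsilon\log N.\tag{6}$$

*The noise.* Each $\widehat\Lambda_{ik}$ is a mean of $M$ independent variables in $[0,B]$, so its variance $\mathbb E_sZ_{ik}^2$ is at most $B^2/(4M)$. The weights $V_{ik}$ depend on the samples, but they always sum to one and satisfy $V_{ik}\le a_i$. By Jensen's inequality,

$$\big(\mathbb E_s\langle Z,V\rangle\big)^2\le\mathbb E_s\sum_{ik}V_{ik}Z_{ik}^2\le\sum_{ik}a_i\,\mathbb E_sZ_{ik}^2\le\frac{NB^2}{4M}.\tag{7}$$

*The update.* As $\mathcal E$ is bilinear and symmetric,

$$\mathcal E\big(T+\alpha(V-T)\big)=\mathcal E(T)+2\alpha\big(\mathcal E(V,T)-\mathcal E(T)\big)+\alpha^2\mathcal E(V-T),\tag{8}$$

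where $\mathcal E(V-T)=\mathcal E(V)+\mathcal E(T)-2\mathcal E(V,T)\le2B$. The left side of (8) is $\mathcal E(T_{s+1})$. Apply $\mathbb E_s$, insert (6) and (7), and divide by $2\alpha$:

$$G(T_s)\le\frac{\mathcal E(T_s)-\mathbb E_s\,\mathcal E(T_{s+1})}{2\alpha}+\alpha B+\frac B2\sqrt{\frac NM}+\epsilon\log N.\tag{9}$$

Take expectations and average over $s$. The numerators add up to $\mathcal E(T_0)-\mathbb E\,\mathcal E(T_S)\le\Delta$, which gives (4). □

The original theorem follows by substituting its step size.

**Corollary 1** (Theorem 1 of Kerdoncuff et al., 2021) *Assume (1). With $\alpha=\alpha_0$, the bound (3) holds, and it does so for any marginals.*

**Proof** If $\Delta>0$, then $\alpha_0\in(0,1]$ because $\Delta\le B$. With $R=\sqrt{2B\Delta N/S}$, the first two terms of (4) equal $R/2$ and $R/(2N)$, and the third is at most $B\sqrt{2N/M}$.

If $\Delta=0$, then $\alpha_0=0$ and every iterate equals the minimizer $T_0$. Apply (8) at $T_0$, with $U$ in place of $V$ and any step $t\in(0,1]$. This gives $0\le-2tG(T_0)+2t^2B$, so $G(T_0)=0$. □

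**Relationship with the original proof** Table 1 shows what becomes of each part of the original argument. That argument bounds the second-order term by a smoothness constant times a squared diameter, which loses a factor $N$ compared with $\mathcal E(V-T)\le 2B$. It also uses the diameter to bound the noise against a difference of two plans. Here the noise has mean zero against the fixed plan $U$. Only its average under $V$ remains, and (7) bounds this directly.

**Table 1** The two proofs. Numbers in the left column refer to Appendix A.1 of Kerdoncuff et al. (2021)

| Original proof | Present proof |
|---|---|
| Entropic bias, Eqs. (16)–(21) | Eqs. (5)–(6) |
| Frobenius diameter of $\Pi_{ab}$, Eqs. (22)–(26) | Not needed |
| Computation of the gradient, Eqs. (27)–(32) | Not needed |
| Smoothness constant, Eqs. (33)–(40) | Not needed |
| Descent lemma, quoted as Lemma 2 | Identity (8) |
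| Comparison of three minimizers, Eqs. (41)–(54) | One comparison of $V$ with $U$, Eq. (6) |
| Norm of a sum of random matrices, Eqs. (55)–(64) | A scalar variance, Eq. (7) |
| Summation and step size, Eqs. (65)–(78) | Eq. (9) and Corollary 1 |

### 4.2 Particular case: concave GW

The same lines give Theorem 2 of Kerdoncuff et al. (2021), with a smaller sampling term.

**Theorem 2** *Assume (1) and that $\mathcal E$ is concave on $\Pi_{ab}$. Run SaGroW with $\alpha=1$ and a prescribed regularization $\epsilon_s\ge0$ at iteration $s$. Then*

$$\mathbb E\,G(\overline T)\le\frac{\Delta}{2S}+\frac B2\sqrt{\frac NM}+\frac{\log N}{S}\sum_{s=0}^{S-1}\epsilon_s.$$

**Proof** The polynomial (8) is concave in $\alpha\in[0,1]$, so $\mathcal E(V-T)\le0$. Hence (9) holds without the term $\alpha B$, and with $\epsilon_s$ in place of $\epsilon$. Set $\alpha=1$, take expectations and average over $s$. □

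### 4.3 A logarithmic variant

The square in (7) can be replaced by an exponential. This requires Hoeffding's lemma, which the results above do not use.

**Theorem 3** *In Theorems 1 and 2, the term $\frac B2\sqrt{N/M}$ can be replaced by $B\sqrt{\log(N)/(2M)}$.*

The proof is in Appendix A. With the step size $\alpha=1/\sqrt{2S}$, which requires no knowledge of $T^*$, the inequality $\Delta\le B$ then gives

$$\mathbb E\,G(\overline T)\le B\sqrt{\frac2S}+B\sqrt{\frac{\log N}{2M}}+\epsilon\log N.\tag{10}$$

To compare (10) with (3), let $I=N\ge2$ and $\delta\in(0,1)$. By (10), the expected gap is at most $\delta B$ as soon as $S\ge18/\delta^2$, $M\ge9\log(N)/(2\delta^2)$ and $\epsilon\log N\le\delta B/3$. The whole run then needs $SMN^2=O(N^2\log(N)/\delta^4)$ loss evaluations, in addition to solving the $S$ transport problems.

To certify the same gap, (3) requires $M\ge2N/\delta^2$ and $S\ge2N\Delta/(B\delta^2)$. When $\Delta$ is of order $B$, this amounts to order $N^4/\delta^4$ loss evaluations.

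## 5 Conclusion

The convergence theorem of SaGroW follows from an exact expansion of the objective, one comparison in the sampled transport problem and Jensen's inequality. Dropping the Euclidean estimates shortens the proof, covers arbitrary marginals and removes the dependence of the optimization term on $N$. With Hoeffding's lemma, the same argument shows that $O(\log N)$ sampled matrices per iteration suffice to bring the expected gap below any fixed fraction of $B$. Like the original analysis, ours assumes exact solutions in step 3 and does not cover the KL-regularized variant of the algorithm.

## Appendix A: Proof of Theorem 3

**Intermediate result** We use Hoeffding's lemma (Hoeffding, 1963): if a random variable $X$ takes values in $[0,B]$, then $\mathbb E\,e^{t(X-\mathbb EX)}\le e^{t^2B^2/8}$ for every real $t$.

**Proof of the theorem** Keep the notation of the proof of Theorem 1. The lemma and the independence of the $M$ samples give $\mathbb E_s\,e^{tZ_{ik}}\le e^{t^2B^2/(8M)}$. For $t>0$, the steps of (7) become

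$$e^{t\,\mathbb E_s\langle Z,V\rangle}\le\mathbb E_s\sum_{ik}V_{ik}\,e^{tZ_{ik}}\le\sum_{ik}a_i\,\mathbb E_s\,e^{tZ_{ik}}\le N e^{t^2B^2/(8M)}.$$

Taking logarithms,

$$\mathbb E_s\langle Z,V\rangle\le\inf_{t>0}\left(\frac{\log N}{t}+\frac{tB^2}{8M}\right)=B\sqrt{\frac{\log N}{2M}}.$$

Use this bound in place of (7) in the proofs of Theorems 1 and 2. □
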